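# A Short Proof of Poly-Logarithmic Regret in the Random Order Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In random-order online optimization, an adversary chooses the losses and the learner sees them shuffled. Garber, Korcia and Levy showed that if the average loss is strongly convex, then Online Gradient Descent has poly-logarithmic regret with high probability, even for non-convex individual losses. We give a short proof of this theorem, for the same algorithm, step sizes and three classes of losses. It consists of a telescoping sum, an exponential moment bound and one concentration lemma, and it does not group the rounds into blocks. It also improves two of the three bounds by a factor of the condition number, and does not need Lipschitz Hessians.

## 1. Introduction

Online Gradient Descent (OGD) is the basic algorithm of online convex optimization (Zinkevich, 2003). When every loss is $\alpha$-strongly convex, a few lines show that step sizes $1/(\alpha t)$ give logarithmic regret (Hazan et al., 2007). In tasks such as linear regression, however, only the average loss is strongly convex. The main theorem of Garber et al. (2020, Theorem 3.6) says that this suffices for poly-logarithmic regret with high probability, provided the losses arrive in random order.

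Their proof cuts the sequence into blocks and shows that every block is strongly convex. This takes three separate theorems, which rest on a matrix Bernstein inequality for permutations and a matrix Chernoff inequality for sampling without replacement. Since OGD keeps moving inside a block, the proof must then bound the effect of this motion on the losses, on the gradients and on the distance to the optimum.

To our knowledge, this is still the only proof of the theorem. Sherman et al. (2021) use algorithmic stability to obtain dimension-free bounds, but in expectation and for modified algorithms. Sachs et al. (2022) and Chen et al. (2023) bound the expected regret of optimistic methods, assuming convexity or strong convexity of the conditional expected loss in every round.

Our contribution is a proof that works one round at a time. Given the past, the next loss is uniform among those not yet seen, and their average stays strongly convex until the last few rounds. Blocks and all the estimates of motion within them become unnecessary. The first two classes of losses become a single case, and the third costs one more union bound. The only probabilistic tools we cite are Hoeffding's lemma and the matrix Azuma inequality. As an independent supplement, we also shorten the proof of the companion result on online PCA.

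In technique, the closest work is that of Shamir (2016). He bounds the expected suboptimality of without-replacement SGD for linear predictors by studying averages of the unseen losses, with errors proportional to the distance from the optimum. Such averages are also used by Agrawal & Devanur (2015) and Sherman et al. (2021), and their martingale structure goes back to Serfling (1974). Absorbing martingale fluctuations into strong convexity follows Kakade & Tewari (2008). Using strong convexity at both the iterate and the optimum is standard for SGD (e.g., Rakhlin et al., 2012). From Garber et al. (2020) we keep the ideas of concentrating Hessians and discretizing the domain. What we add is the combination of these ideas through one auxiliary function, Eq. (2) below.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are listed in decreasing order.

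The domain $\mathcal K\subset\mathbb R^d$ is convex and compact with diameter $D$, and $\Pi_{\mathcal K}$ is the Euclidean projection onto it. We may assume that $\mathcal K$ has nonempty interior, since restricting to its affine hull does not change projected gradient iterates. A twice differentiable $f$ is *$G$-Lipschitz* if $\|\nabla f\|\le G$ on $\mathcal K$. It is *$b$-smooth* if $\nabla f$ is $b$-Lipschitz, or equivalently $\|\nabla^2f\|\le b$, on $\mathcal K$.

**Lemma 2.1** (Hoeffding, 1963). *If $|Z|\le a$, then $\mathbb E\,e^{\lambda(\mathbb EZ-Z)}\le e^{\lambda^2a^2/2}$ for all real $\lambda$.*

**Lemma 2.2** (matrix Azuma; Tropp, 2012, Theorem 7.1). *Let $Y_1,\dots,Y_n$ be a martingale difference sequence of symmetric $m\times m$ matrices, with $\|Y_i\|\le c_i$ for constants $c_i$. Then, for all $x\ge0$,*

$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le 2m\exp\Big(-\frac{x^2}{8\sum_ic_i^2}\Big).$$

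## 3. Random Order Model

In round $t=1,\dots,T$, where $T\ge2$, the learner plays $w_t\in\mathcal K$ and then observes a loss $f_t$. Its regret is

$$\mathrm{regret}_T=\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal K}\sum_{t=1}^Tf_t(w).$$

OGD starts from any fixed $w_1\in\mathcal K$ and sets $w_{t+1}=\Pi_{\mathcal K}(w_t-\eta_t\nabla f_t(w_t))$.

**Assumption 3.1** (random order). *The sequence $f_1,\dots,f_T$ is a uniformly random permutation of a fixed list of functions.*

### 3.1. Cumulative Strongly Convex Sequences

Here every loss is twice differentiable, $G$-Lipschitz and $b$-smooth, but possibly non-convex. Let $F=\frac1T\sum_tf_t$.

**Assumption 3.2** (cumulative strong convexity). *For some $\alpha>0$, we have $\nabla^2F\succeq\alpha I$ on $\mathcal K$.*

We write $\kappa=b/\alpha\ge1$. The following classes are those of Garber et al. (2020, Definitions 3.3–3.5).

**Definition 3.3** (classes of losses).

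- *Quadratic:* $f_t(w)=\frac12w^\top A_tw$, with $A_t$ symmetric and $\frac1T\sum_tA_t\succeq\alpha I$.
- *Strongly convex function of a linear transformation (SCLT):* $f_t(w)=g_t(A_tw)$, where $g_t$ is $\beta$-strongly convex and $\frac1T\sum_tA_t^\top A_t\succeq\frac\alpha\beta I$.
- *General:* any losses satisfying Assumption 3.2.

We use only one property of the first two classes. Each loss comes with a symmetric matrix $B_t$ such that

$$\nabla^2f_t\succeq B_t\ \text{ on }\mathcal K,\qquad\|B_t\|\le b,\qquad\frac1T\sum_tB_t\succeq\alpha I.\tag{1}$$

For quadratics take $B_t=A_t$. For SCLT take $B_t=\beta A_t^\top A_t$, so that $0\preceq B_t\preceq\nabla^2f_t\preceq bI$.

**Main Result.**

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, OGD with step sizes $\eta_t=1/(\alpha t)$ satisfies*

$$\mathrm{regret}_T=O\Big(\frac{G^2}{\alpha}\log\frac{dT}{\delta}\,\log T+\kappa^2GD\,\Lambda\Big),$$

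*where $\Lambda=\log(dT/\delta)$ if (1) holds, and $\Lambda=d\log T+\log(1/\delta)$ in general. The implied constant is absolute.*

This contains all three parts of the original theorem. To see this, put

$$Q=\frac{b(G+Db)G}{\alpha^2}=\kappa\,\frac{G^2}{\alpha}+\kappa^2GD.$$

Both coefficients in Theorem 3.4 are at most $Q$. For the first two classes, use $\log(dT/\delta)\le(1+\log_2d)\log(T/\delta)$. For the general class, both $\log(dT/\delta)\log T$ and $\Lambda$ are $O((\log(T/\delta)+d)\log T)$. This gives the last column of Table 1.

*Table 1. High-probability regret of OGD. The $\tilde O$ hides logarithms of parameters other than $T$. In the last column it hides only $\log d$.*

| Losses | Garber et al., Theorem 3.6 | Consequence of Theorem 3.4 |
|---|---|---|
| Quadratic | $\tilde O(\kappa Q\log\frac T\delta\log T)$ | $\tilde O(Q\log\frac T\delta\log T)$ |
| SCLT | $\tilde O(Q\log\frac T\delta\log T)$ | $\tilde O(Q\log\frac T\delta\log T)$ |
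| General | $\tilde O(\kappa Q(\log\frac T\delta+d)\log T)$ | $O(Q(\log\frac T\delta+d)\log T)$ |

Theorem 3.4 also avoids two restrictions in the original argument. That argument assumes Lipschitz Hessians for the general class (their Theorem A.3). As written, it also needs steps larger than $1/(\alpha t)$ by a constant factor, because their Lemma A.7 asks for $\alpha$-strongly convex blocks and concentration supplies only a fraction of $\alpha$. We treat $1/(\alpha t)$ itself. Steps $c/(\alpha t)$ with $c\ge1$ follow on replacing $\alpha$ by $\alpha/c$.

### 3.2. Online Principal Component Analysis

This subsection is not needed for Theorem 3.4. Positive semidefinite $d\times d$ matrices $M_1,\dots,M_T$, with $\|M_t\|\le b$ and $\|M_t\|_F\le C$, arrive in random order. Their average is $M$. For $1\le k<d$, the learner plays matrices $W$ in $\mathcal S_{d,k}=\{W:0\preceq W\preceq I,\ \operatorname{Tr}W=k\}$ and loses $-\langle W,M_t\rangle$.

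The algorithm of Garber et al. (2020) plays $W_\tau$ throughout the $\tau$-th batch of $L$ rounds, where $L$ divides $T$. It then sets $W_{\tau+1}=\Pi_{\mathcal S_{d,k}}(W_\tau+\eta\hat M_\tau)$, where $\hat M_\tau$ is the batch average.

**Theorem 3.5.** *Let $\delta\in(0,1)$. Suppose $\lambda_k(M)-\lambda_{k+1}(M)\ge\rho>0$, and let $W^*$ project onto the top $k$ eigenvectors of $M$. Take*

$$\gamma\ge\frac{4\sqrt{2k}}{\rho},\qquad\zeta=\frac{\rho}{2+6b\gamma},\qquad L\ge\frac{64b^2}{\zeta^2}\log\frac{2dT^2}{\delta},\qquad\eta=\frac{\sqrt{kL/T}}{C}.$$

*Let $W_0$ be a rank-$k$ orthogonal projector with $\|W_0-W^*\|_F\le\gamma\zeta$, and let $T/L$ be large enough that $\eta\le\rho(\gamma\zeta)^2/(2C^2)$. With probability at least $1-\delta$, every $W_\tau$ has rank $k$ and $\mathrm{regret}_T\le C\sqrt{kTL}$.*

This is their Theorem 3.11 in the form their proof establishes, with a rank-$k$ start and a factor $\log(dT/\delta)$ in $L$. Their statement prints $\log(d/\delta)$, which does not suffice (Remark A.4).

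## 4. Proofs: Main Ideas and Techniques

We outline the proof of Theorem 3.4. Complete proofs are in Appendix A.

Move the minimizer of $F$ to the origin, normalize $f_t(0)=0$, and define

$$h_t(w)=2\langle\nabla f_t(w),w\rangle-f_t(w).\tag{2}$$

The usual telescoping sum bounds the regret by a logarithmic term plus $\sum_t(\alpha\|w_t\|^2-h_t(w_t))$. For fixed $w$, the average of $h_t(w)$ over all the losses is at least $\frac32\alpha\|w\|^2$. We therefore have $\frac12\alpha\|w\|^2$ to spare, which is the purpose of the factor 2 in (2).

Half of this surplus pays for replacing $h_t(w_t)$ by its conditional expectation, which is an average over the unseen losses. The other half pays for the difference between that average and the full one. The second comparison fails only in the last $O(\kappa^2\Lambda)$ rounds, and each of those costs $O(GD)$.

## A. Analysis

### A.1. Averages of the Unseen Losses

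Let $\mathbb E_t$ denote expectation given the first $t-1$ entries of the permutation. For a randomly permuted list $X_1,\dots,X_T$, write

$$n_t=T-t+1,\qquad\bar X_t=\frac1{n_t}\sum_{s=t}^TX_s.$$

Then $\mathbb E_tX_t=\bar X_t$, and $\bar X_1$ is the non-random average of the whole list.

**Lemma A.1.** *Let $X_1,\dots,X_T$ be a uniformly random permutation of fixed symmetric $m\times m$ matrices, or of fixed vectors in $\mathbb R^{m-1}$, each of norm at most $R$. With probability at least $1-\delta$,*

$$\|\bar X_t-\bar X_1\|\le8R\sqrt{\frac{\log(2mT/\delta)}{n_t}}\qquad\text{for all }t.$$

*Proof.* For $s<T$, the increment $\bar X_{s+1}-\bar X_s=(\bar X_s-X_s)/(T-s)$ has conditional mean zero and norm at most $2R/(T-s)$. The squares of these bounds, summed over $s<t$, total at most $4R^2\sum_{j\ge n_t}j^{-2}\le8R^2/n_t$. Lemma 2.2 and a union bound over $t$ give the claim for matrices. Vectors reduce to matrices through the linear isometry $v\mapsto\begin{pmatrix}0&v^\top\\v&0\end{pmatrix}$. □

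### A.2. Proof of Theorem 3.4

The minimizer of $F$ over $\mathcal K$ does not depend on the order. Translate it to the origin, and subtract a constant from each loss so that $f_t(0)=0$. This preserves the regret, the assumptions and (1). Now $\mathrm{regret}_T=\sum_tf_t(w_t)$, and for $w\in\mathcal K$,

$$\langle\nabla F(0),w\rangle\ge0,\qquad|h_t(w)|\le3G\|w\|,\qquad\alpha D\le2G.\tag{3}$$

The first inequality is optimality of the origin. The second follows from (2) and the Lipschitz bound. The third follows from $\alpha\|u-w\|\le\|\nabla F(u)-\nabla F(w)\|\le2G$ for $u,w\in\mathcal K$. Define

$$\Psi_t(w)=\tfrac54\alpha\|w\|^2-\bar h_t(w).$$

The theorem follows by combining the next two lemmas, with $\delta/3$ in place of $\delta$. Only the first involves the algorithm.

**Lemma A.2.** *With probability at least $1-\delta$,*

$$\mathrm{regret}_T\le\frac{G^2}{\alpha}\Big(1+\log T+18\log\frac1\delta\Big)+\sum_t\Psi_t(w_t).$$

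*Proof.* Since $0\in\mathcal K$, we have $\|w_{t+1}\|\le\|w_t-\eta_t\nabla f_t(w_t)\|$. Squaring and rearranging,

$$f_t(w_t)+h_t(w_t)=2\langle\nabla f_t(w_t),w_t\rangle\le\alpha t\big(\|w_t\|^2-\|w_{t+1}\|^2\big)+\frac{G^2}{\alpha t}.$$

Summing over $t$ gives

$$\mathrm{regret}_T\le\frac{G^2}{\alpha}(1+\log T)+\sum_t\big(\alpha\|w_t\|^2-h_t(w_t)\big).$$

The $t$-th summand equals $\Psi_t(w_t)+Z_t$, where

$$Z_t=\bar h_t(w_t)-h_t(w_t)-\tfrac14\alpha\|w_t\|^2.$$

The past determines $w_t$, so $\mathbb E_th_t(w_t)=\bar h_t(w_t)$. With $\lambda=\alpha/(18G^2)$, Lemma 2.1 and (3) give

$$\mathbb E_te^{\lambda Z_t}\le\exp\Big(\big(\tfrac92\lambda^2G^2-\tfrac14\lambda\alpha\big)\|w_t\|^2\Big)=1.$$

Hence $\mathbb E\exp(\lambda\sum_tZ_t)\le1$. By Markov's inequality, $\sum_tZ_t\le\lambda^{-1}\log(1/\delta)$ with probability at least $1-\delta$. □

**Lemma A.3.** *With probability at least $1-2\delta$,*

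$$\sum_t\max_{\mathcal K}\Psi_t=O\Big(\frac{G^2}{\alpha}\log\frac{dT}{\delta}\,\log T+\kappa^2GD\,\Lambda\Big).$$

*Proof.* **Discretization.** Let $\mathcal N$ be a maximal $(D/T)$-separated subset of $\mathcal K$. Every point of $\mathcal K$ is within $D/T$ of $\mathcal N$, and comparing volumes gives $|\mathcal N|\le(2T+1)^d$. Since $\nabla h_t(w)=\nabla f_t(w)+2\nabla^2f_t(w)w$, we have $\|\nabla\Psi_t\|\le\frac52\alpha D+G+2bD\le10\kappa G$ by (3). Replacing $\mathcal K$ by $\mathcal N$ therefore changes the sum by at most $10\kappa GD$.

**Concentration.** Integration by parts, applied to $s\mapsto f_t(su)$, gives

$$h_t(u)=\langle\nabla f_t(0),u\rangle+\tfrac32u^\top H_t(u)u,\qquad H_t(u)=\tfrac23\int_0^1(1+s)\nabla^2f_t(su)\,ds.\tag{4}$$

The weight $\frac23(1+s)$ integrates to one, so $\|H_t(u)\|\le b$ and $\bar H_1(u)\succeq\alpha I$.

Put $\ell=\log(2(d+1)T/\delta)$. Apply Lemma A.1 to the vectors $\nabla f_t(0)$, and also to matrices as follows.

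- If (1) holds, apply it to the $B_t$, note that $H_t(u)\succeq B_t$, and set $\ell'=\ell$.
- In general, apply it to the $H_t(u)$ for each $u\in\mathcal N$, with failure probability $\delta/|\mathcal N|$, and set $\ell'=\ell+\log|\mathcal N|$.

In both cases $\ell'=O(\Lambda)$. With probability at least $1-2\delta$, for all $t$ and all $u\in\mathcal N$,

$$\|\nabla\bar f_t(0)-\nabla F(0)\|\le\varepsilon_t:=8G\sqrt{\ell/n_t},\qquad\bar H_t(u)\succeq\big(\alpha-8b\sqrt{\ell'/n_t}\big)I.$$

**Summation.** Work on this event, and let $u\in\mathcal N$. If $n_t\ge(96\kappa)^2\ell'$, then $\bar H_t(u)\succeq\frac{11}{12}\alpha I$. Thus (3) and (4) give $\bar h_t(u)\ge-\varepsilon_t\|u\|+\frac{11}8\alpha\|u\|^2$, and

$$\Psi_t(u)\le\varepsilon_t\|u\|-\frac\alpha8\|u\|^2\le\frac{2\varepsilon_t^2}{\alpha}=\frac{128G^2\ell}{\alpha n_t}.$$

There are at most $(96\kappa)^2\ell'$ other rounds. In each of them, (3) gives $\Psi_t(u)\le\frac54\alpha D^2+3GD\le6GD$. Altogether,

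$$\sum_t\max_{\mathcal K}\Psi_t\le\frac{128G^2\ell}{\alpha}(1+\log T)+6(96\kappa)^2GD\,\ell'+10\kappa GD.\qquad\square$$

This completes the proof of Theorem 3.4.

### A.3. Proof of Theorem 3.5

We keep the warm-start induction of Garber (2019) and Garber et al. (2020). We shorten its linear algebra with a form of the curvature lemma of Vu et al. (2013).

Let $Y$ be symmetric with $\lambda_k(Y)-\lambda_{k+1}(Y)\ge s>0$, and let $P$ project onto its top $k$ eigenvectors. Then

$$\langle Y-sP,\,P-Z\rangle\ge0\qquad\text{for all }Z\in\mathcal S_{d,k}.\tag{5}$$

Indeed, since $\operatorname{Tr}(P-Z)=0$, we may subtract $\lambda_{k+1}(Y)I$ from the first factor. In an eigenbasis of $Y$ that factor is diagonal. Both factors then have their first $k$ diagonal entries nonnegative and the rest nonpositive, which proves (5).

Each $\hat M_\tau$ is distributed as $\bar M_{T-L+1}$. By Lemma A.1 with failure probability $\delta/T$ and a union bound, $\|\hat M_\tau-M\|\le\zeta$ for all $\tau$ with probability at least $1-\delta$. Work on this event.

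Put $r=\gamma\zeta$, so that $\rho=2\zeta+6br$. Since $\rho\le\min(b,C)$, we have $r\le1$ and $\eta\rho\le1$. We show by induction that $W_\tau$ is a rank-$k$ projector with $\|W_\tau-W^*\|_F\le r$.

Assume this for $\tau$. Unit vectors $x\in\operatorname{range}W_\tau$ and $y\in\ker W_\tau$ satisfy $\|(I-W^*)x\|\le r$ and $\|W^*y\|\le r$. Hence $x^\top Mx\ge\lambda_k(M)-br^2$ and $y^\top My\le\lambda_{k+1}(M)+br^2$. By the Courant–Fischer theorem, $Y=W_\tau+\eta\hat M_\tau$ satisfies

$$\lambda_k(Y)-\lambda_{k+1}(Y)\ge1+\eta(\rho-2br^2-2\zeta)\ge1.$$

With $s=1$, (5) is the optimality condition for $\Pi_{\mathcal S_{d,k}}(Y)=P$. So $W_{\tau+1}$ is a rank-$k$ projector.

Next, let $E=W_\tau-W^*$, which has rank at most $2k$. Applying (5) to $M$ with $s=\rho$ gives $\langle M,E\rangle\le\rho\langle W^*,E\rangle=-\frac\rho2\|E\|_F^2$. Therefore

$$\begin{aligned}\|W_{\tau+1}-W^*\|_F^2&\le\|E\|_F^2+2\eta\langle\hat M_\tau,E\rangle+\eta^2C^2\\&\le(1-\eta\rho)r^2+2\eta\sqrt{2k}\,\zeta r+\eta^2C^2\le r^2,\end{aligned}\tag{6}$$

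because $2\sqrt{2k}\,\zeta r$ and $\eta C^2$ are each at most $\rho r^2/2$. This completes the induction.

By (5), $W^*$ is the best fixed decision. Telescoping the first line of (6) gives

$$\mathrm{regret}_T\le\frac{Lr^2}{2\eta}+\frac{\eta C^2T}{2}\le C\sqrt{kTL}.\qquad\square$$

**Remark A.4.** The batch size must grow with $T$. Take $d=2$, $k=1$ and $W_0=e_1e_1^\top$. Let two thirds of the matrices equal $e_1e_1^\top$ and the rest equal $e_2e_2^\top$. If $L$ is fixed and $T\to\infty$, then with probability tending to one, some batch before the last has a strict majority of $e_2e_2^\top$. The iterate stays at $W_0$ until the first such batch, and has rank 2 immediately after it.
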